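# Removing the Multiplicative Factor from New-Type Hoeffding's Inequalities and Application in Tail Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoeffding's lemma bounds a moment generating function by a Gaussian one. Fan's new-type Hoeffding's inequalities lower the exponential coefficient in this bound and pay for it with a multiplicative factor $A>1$. We ask how far a random vector satisfying such an inequality must be moved, outcome by outcome, so that the factor disappears and the coefficient stays the same. With the coefficient normalized and $A\ge2$, we show that reducing the factor to $1+\varepsilon$ in dimension $d$ takes a worst-case displacement of exact order $\sqrt{\ln(A\min\{d,1/\varepsilon\})}$. Thus the factor can be brought close to one at a dimension-free cost, while removing it completely costs a further $\sqrt{\ln d}$. As an application, we obtain a tail bound for sums of independent vectors in which the factors of the summands are no longer multiplied together.

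**Index Terms:** Hoeffding's lemma, sub-Gaussian vectors, bounded perturbation, tail bounds.

## I. Introduction

Hoeffding's inequality [2] is a basic tool in information theory, statistics and machine learning, and it has been refined many times. Hertz [3] used the asymmetry of the distribution interval, and higher moments were used in [4]–[6]. The refinement of Fan [1] has a different shape: it divides the exponential coefficient by any integer $k$ and puts a factor in front of the bound. This factor is our subject. We first recall where it comes from.

### A. New-Type Hoeffding's Inequalities and Their Factor

Let $X\in[a,b]$ have mean zero, where $a<0<b$. Theorem 1 of [1] gives, for $s>0$ and every integer $k\ge1$,
$$
Ee^{sX}\le \Upsilon_k(a,b)\exp\Big\{\frac{s^2\Phi^2(a,b)}{2k}\Big\}. \tag{1}
$$
Here $\Phi(a,b)\le(b-a)/2$, and $\Upsilon_k(a,b)=(1+\gamma)^k-k\gamma$ with $\gamma=\max\{|a|,b\}/|a|$. Negative $s$ is handled by applying (1) to $-X$. For $d$ independent variables, suitably rescaled, multiplying these bounds gives
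$$
Ee^{\langle s,X\rangle}\le A\,e^{\sigma^2|s|^2/2}\qquad\text{for all } s\in\mathbb R^d, \tag{2}
$$
where $|\cdot|$ is the Euclidean norm. We study arbitrary random vectors satisfying (2), with no independence assumption. When $A=1$ they are called sub-Gaussian.

For a centered vector, the standard way to remove $A$ is to multiply $\sigma^2$ by a number of order $\ln(2A)$; see [7, Sec. 2.5]. The variable $X=\pm\sigma\sqrt{2\ln A}$ shows that this loss is unavoidable. Since $\ln\Upsilon_k$ grows linearly in $k$, it gives back the gain in (1).

This leads to our question. *Can one keep $\sigma$, and remove the factor by moving $X$ a bounded distance? If so, what distance is needed?*

For a scalar variable and $s>0$ only, subtracting the constant $\sigma\sqrt{2\ln A}$ is enough. But a constant shift that helps in one direction hurts in the opposite one. The difficulty is to find one bounded random shift that serves all directions.

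### B. Main Theorem

By scaling we take $\sigma=1$. Write
$$
e_s(x)=\exp\{\langle s,x\rangle-|s|^2/2\},
$$
and let $\mathcal H(A)$ be the class of random vectors $X$ with $Ee_s(X)\le A$ for all $s$. Let $R_d(A,\varepsilon)$ be the infimum of all $r$ such that every $X\in\mathcal H(A)$ in $\mathbb R^d$ can be written as
$$
X=Y+Z,\qquad Y\in\mathcal H(1+\varepsilon),\qquad |Z|\le r\ \text{ almost surely}.
$$
The two parts may be dependent. By Jensen's inequality, $Z$ can be replaced by $E[Z\mid X]$, so both can be taken to be functions of $X$.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $d\ge1$, $A\ge2$, $0\le\varepsilon\le1/2$ and $D=\min\{d,1/\varepsilon\}$, where $1/0=\infty$. Then*
$$
c\sqrt{\ln(AD)}\ \le\ R_d(A,\varepsilon)\ \le\ \sqrt{2\ln(AD)}+9. \tag{3}
$$
*The upper bound holds for all $A\ge1$. Moreover, $R_d(A,0)\ge\sqrt{2\ln A}$.*

**Remark 1.** For $\varepsilon=0$, every $X\in\mathcal H(A)$ lies within $\sqrt{2\ln(Ad)}+9$ of a sub-Gaussian vector with exactly the same coefficient. This bound is asymptotically exact when $\ln A/\ln(2d)\to\infty$. The dimension cannot be dropped, even for bounded centered vectors whose factor tends to one (Example 2 below). By contrast, a mean square displacement of $2\ln A$ suffices in every dimension (Lemma 4).

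The dimension also disappears if the coefficient may grow slightly.

**Corollary 1.** *Let $X\in\mathcal H(A)$ and $0<\delta\le1$. Then $X=Y+Z$, where*
$$
Ee^{\langle s,Y\rangle}\le e^{(1+\delta)|s|^2/2}\ \text{ for all } s,\qquad |Z|\le\sqrt{2\ln(A/\delta^2)}+6 .
$$

Conversely, adding a vector of length at most $r$ to such a $Y$ gives (2) with $A=e^{r^2/2}$ and $\sigma^2=2+\delta$, because $r|s|\le(r^2+|s|^2)/2$. Hence, for $A\ge2$ and up to universal constants in $\sigma^2$ and $\ln A$, inequality (2) describes exactly the sums of a sub-Gaussian vector and a vector of length at most $\sigma\sqrt{\ln A}$.

We know of no earlier work on this question. The closest result is Talagrand's transportation inequality [10]. It implies that a law with density at most $A$ relative to the standard Gaussian can be moved onto that Gaussian with mean square displacement at most $2\ln A$. Its hypothesis is much stronger than (2), and it gives no almost sure bound. The recent structure theorems of van Handel [8] and of Hua, Song and Tudose [9] describe sub-Gaussian vectors up to a universal rescaling. Applying them directly to (2) incurs the loss of order $\ln(2A)$ described above, whereas they apply to the part $Y$ without that loss.

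Section II proves Corollary 1 and the upper bound in Theorem 1. Section III applies the decomposition to tail bounds. Section IV proves the lower bounds through two examples, and Section V concludes.

## II. Proofs of the Decomposition Results

### A. Preliminary Lemmas

We write $\|Z\|_2=(E|Z|^2)^{1/2}$.

**Lemma 1.** *If $X\in\mathcal H(A)$, then (i) $|EX|\le\sqrt{2\ln A}$, and (ii) $Ee^{|X|^2/4}\le 2^{d/2}A$.*

*Proof.* For (i), apply Jensen's inequality with $s=EX$. For (ii), note that the average of $e_s(x)$ over a standard Gaussian $s$ equals $2^{-d/2}e^{|x|^2/4}$. ∎

In particular, every member of $\mathcal H(1)$ is centered.

A *mixture* is a finite convex combination $F=\sum_j\pi_je_{s_j}$. It is positive and convex, and $F(0)\le1$. For an integer $k\ge1$, define
$$
F_k=\sum_{j_1,\dots,j_k}\pi_{j_1}\cdots\pi_{j_k}\,e_{s_{j_1}+\dots+s_{j_k}} .
$$
In Gaussian analysis this is the $k$-th Wick power of $F$ [13]. It is again a mixture, so
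$$
EF_k(X)\le A\qquad\text{for all } X\in\mathcal H(A)\text{ and all }k\ge1. \tag{4}
$$

**Lemma 2.** *Let $F$ be a mixture, $x,y\in\mathbb R^d$ and $m=\nabla\ln F(y)$. Then*
$$
F_k(x)\ge F(y)^k\exp\Big\{k\langle m,x-y\rangle-\frac{k(k-1)}2|m|^2\Big\}. \tag{5}
$$

*Proof.* Let $\theta_1,\dots,\theta_k$ be independent, each equal to $s_j$ with probability $\pi_je_{s_j}(y)/F(y)$. Their common mean is $m$. Expanding $|s_{j_1}+\dots+s_{j_k}|^2$ gives
$$
F_k(x)=F(y)^k\,E\exp\Big\{\sum_i\langle\theta_i,x-y\rangle-\sum_{i<l}\langle\theta_i,\theta_l\rangle\Big\}.
$$
Now apply Jensen's inequality. ∎

The next lemma is a version of the classical alternative for systems of convex inequalities [14].

**Lemma 3.** *Let $\mathcal K$ be a closed convex subset of a Hilbert space. Let $J_i:\mathcal K\to(-\infty,\infty]$ be a family of convex, lower semicontinuous functions, each bounded below, and let one of them, $J_*$, have bounded sublevel sets. Suppose that every finite combination $\sum\lambda_iJ_i$ with positive weights that includes $J_*$ is nonpositive at some point. Then all the $J_i$ are nonpositive at a common point.*

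*Proof.* All sublevel sets are weakly closed, and those of $J_*$ are weakly compact. So it suffices to treat a finite family containing $J_*$. The set
$$
\mathcal U=\{u:\ \text{some } Z\in\mathcal K \text{ has } J_i(Z)\le u_i \text{ for all } i\}
$$
is nonempty and convex, and it is closed by weak compactness.

Suppose $0\notin\mathcal U$. Then some $\lambda$ satisfies $\langle\lambda,u\rangle\ge1$ on $\mathcal U$. Its coordinates are nonnegative, since $\mathcal U$ is closed under increasing coordinates. As $\mathcal U$ is bounded below, we may increase every $\lambda_i$ slightly and keep $\langle\lambda,u\rangle\ge1/2$ on $\mathcal U$. This contradicts the hypothesis. ∎

We use Lemma 3 in the space $L^2$ of square integrable random vectors. There, $Z\mapsto Ee_s(X-Z)$ is nonnegative and convex, and it is lower semicontinuous by Fatou's lemma.

**Lemma 4.** *If $X\in\mathcal H(A)$, there is $V\in\mathcal H(1)$ with $\|X-V\|_2\le\sqrt{2\ln A}$.*

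*Proof.* Apply Lemma 3 on $L^2$ to $J_*(Z)=\frac12E|Z|^2-\ln A$ and $J_s(Z)=Ee_s(X-Z)-1$. Given a finite sum $G=\sum_j\lambda_j(e_{s_j}-1)$ with $\lambda_j>0$, we must find $Z\in L^2$ with
$$
E\big[G(X-Z)+|Z|^2/2\big]\le\ln A. \tag{6}
$$
Let $y=y(x)$ be the unique minimizer of $G(y)+|x-y|^2/2$. It depends continuously on $x$ and satisfies $x-y=\nabla G(y)$.

For $k\ge\sum_j\lambda_j$, the function $F=1+G/k$ is a mixture, because $e_0=1$. For this $F$ we have $m=(x-y)/(k+G(y))$. As $k\to\infty$, the right side of (5) therefore tends to $\exp\{G(y)+|x-y|^2/2\}$. Put $Z=X-y(X)$. By (4) and Fatou's lemma,
$$
E\exp\{G(X-Z)+|Z|^2/2\}\le A. \tag{7}
$$
Since $G$ is bounded below, $Z\in L^2$, and Jensen's inequality gives (6). ∎

Inequality (7) plays the role that the infimum convolution inequality of Maurey [11] and Bobkov and Götze [12] plays for Gaussian measure.

**Lemma 5.** *Let $Y,V\in L^2$ be centered, and suppose $Ee^{\langle s,Y\rangle}\le K$ whenever $|s|=2$. Then, for $|s|\le1$,*
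$$
Ee^{\langle s,Y\rangle}\le Ee^{\langle s,V\rangle}+\sqrt{2K}\,\|Y-V\|_2\,|s|^2 .
$$

*Proof.* Convexity of the exponential and $E(Y-V)=0$ give
$$
Ee^{\langle s,Y\rangle}\le Ee^{\langle s,V\rangle}+E\big[(e^{\langle s,Y\rangle}-1)\langle s,Y-V\rangle\big].
$$
Write $s=|s|u$ with $|u|=1$. Then $|e^{\langle s,Y\rangle}-1|\le|s|e^{|\langle u,Y\rangle|}$ and $Ee^{2|\langle u,Y\rangle|}\le2K$. The Cauchy–Schwarz inequality finishes the proof. ∎

### B. Observation from Lemma 2

By Lemma 3, a bounded shift may be designed for one mixture at a time. A shift of length $r$ changes $\ln F$ by about $r|m|$. This can be tiny, because the vectors $s_j$ may cancel in $m$. Lemma 2 multiplies the change by $k$ at a cost of about $k^2|m|^2/2$. With $k\approx r/|m|$, the net gain is about $r^2/2$, however small $|m|$ is. As in [1], we take a $k$-th power and balance two effects of $k$. Here $k$ must depend on the point, so we average over it.

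**Proposition 1.** *Let $X\in\mathcal H(A)$ and $0<\varepsilon\le1/2$. There is $Z$ with $|Z|\le\sqrt{2\ln(A/\varepsilon)}+2$ and $X-Z\in\mathcal H(1+\varepsilon)$.*

*Proof.* Put $r_0=\sqrt{2\ln(A/\varepsilon)}\ge1$ and $r=r_0+2$. Fix a mixture $F$. Let $y=y(x)$ minimize $F$ on the closed ball of radius $r$ about $x$. We take the minimizer of least norm, which is a Borel function of $x$. We claim that
$$
F(y)-1\le(r+3)\,e^{(1-r^2)/2}\sum_{k\ge1}\frac{F_k(x)}{k(k+1)}. \tag{8}
$$

We may assume $F(y)>1$. Since $F(0)\le1$, the point $y$ is not a global minimizer of the convex function $F$. Hence $m=\nabla\ln F(y)\ne0$, and optimality on the ball gives $x-y=rm/M$, where $M=|m|$. Lemma 2 and the inequality $F(y)^k\ge k(F(y)-1)$ yield
$$
F_k(x)\ge k\,(F(y)-1)\exp\Big\{kM\Big(r-\frac{(k-1)M}2\Big)\Big\}. \tag{9}
$$

Consider the integers $k$ in the interval $[\,r/M,\ (r+1)/M+1\,]$. For each of them, $u=\min\{kM,r+1\}$ lies in $[r,r+1]$ and satisfies $(k-1)M\le u\le kM$. Since $r-u/2\ge0$, the exponent in (9) is at least
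$$
u(r-u/2)=\frac{r^2-(u-r)^2}2\ge\frac{r^2-1}2 .
$$
The interval has length $1+1/M$, so it contains at least $N=\max\{1,1/M\}$ integers. Each of them is positive and satisfies $k+1\le(r+3)N$. Dividing (9) by $k(k+1)$ and summing over these integers proves (8).

Now put $x=X$ and take expectations. By (4) and $\sum_k1/(k(k+1))=1$,
$$
EF(y(X))\le1+(r+3)Ae^{(1-r^2)/2}=1+\varepsilon(r_0+5)e^{-2r_0-3/2}\le1+\varepsilon .
$$
Thus every mixture $F$ admits a shift $Z$ with $|Z|\le r$ and $EF(X-Z)\le1+\varepsilon$. Apply Lemma 3 with $\mathcal K=\{Z:|Z|\le r\text{ a.s.}\}$ and $J_s(Z)=Ee_s(X-Z)-1-\varepsilon$. Since $\mathcal K$ is bounded, any $J_s$ can serve as $J_*$. ∎

### C. Proof of Corollary 1

Proposition 1 with $\varepsilon=\delta^2/200$ gives $X'\in\mathcal H(1+\varepsilon)$ with $|X-X'|\le\sqrt{2\ln(A/\varepsilon)}+2$. Put $Y=X'-EX'$. Lemma 1 gives $|EX'|\le\delta/10$, so
$$
|X-Y|\le\sqrt{2\ln(A/\delta^2)}+\sqrt{2\ln200}+2.1\le\sqrt{2\ln(A/\delta^2)}+6
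$$
and
$$
\ln Ee^{\langle s,Y\rangle}\le\frac{|s|^2}2+\frac{\delta|s|}{10}+\frac{\delta^2}{200}.
$$
This proves the required inequality for $|s|\ge1$. It also allows $K=e^{2.205}$ in Lemma 5, for which $\sqrt{2K}<5$.

Let $V\in\mathcal H(1)$ be given by Lemma 4 for $X'$. Since $Y-V$ is the centered version of $X'-V$, we have $\|Y-V\|_2\le\delta/10$. For $|s|\le1$, Lemma 5 gives
$$
Ee^{\langle s,Y\rangle}\le e^{|s|^2/2}+\delta|s|^2/2\le e^{(1+\delta)|s|^2/2}.\qquad∎
$$

### D. Proof of the Upper Bound in Theorem 1

If $D=1/\varepsilon$, Proposition 1 gives the bound. It remains to find $Y\in\mathcal H(1)$ within $\sqrt{2\ln(Ad)}+9$ of $X$. We first make the factor very close to one, and then contract toward the origin.

*Step 1: reducing the factor.* Put
$$
\kappa=\frac1{8\sqrt d},\qquad \varepsilon_0=\frac{\kappa^2}{1250}=\frac1{80000\,d},\qquad\text{so that }\sqrt{2\varepsilon_0}=\frac\kappa{25}.
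$$
Proposition 1 gives $X'\in\mathcal H(1+\varepsilon_0)$ with
$$
|X-X'|\le\sqrt{2\ln(Ad)}+\sqrt{2\ln80000}+2\le\sqrt{2\ln(Ad)}+7 .
$$
It suffices to find $Y\in\mathcal H(1)$ with $|X'-Y|\le2$.

*Step 2: defining $Y$.* Let $\mathcal E=\{|X'|>8\sqrt d\}$ and $\tau=E[2^{|X'|}\mathbf 1_{\mathcal E}]$. On $\mathcal E$,
$$
1\le|X'|\le|X'|^2\le2^{|X'|}\le e^{|X'|^2/8}\le e^{|X'|^2/4-8d}. \tag{10}
$$
By Lemma 1(ii),
$$
\tau\le2^{1+d/2}e^{-8d}\le\kappa/100\le1/800 .
$$
Define
$$
Y=\begin{cases}(1-\kappa)X'+\kappa z_0&\text{on }\mathcal E^c,\\[2pt] (1-1/|X'|)\,X'&\text{on }\mathcal E,\end{cases}
$$
where the constant vector $z_0$ is chosen so that $EY=0$. Then
$$
Y=(1-\kappa)X'+\kappa z_0\mathbf 1_{\mathcal E^c}+U,\qquad\text{with } |U|\le\kappa|X'|\mathbf 1_{\mathcal E}. \tag{11}
$$
From (10) we get $P(\mathcal E)\le\tau$, $E|U|\le\kappa\tau$ and $\|U\|_2\le\kappa\sqrt\tau\le\kappa/25$. Lemma 1(i) gives $|EX'|\le\kappa/25$. Taking expectations in (11),
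$$
|z_0|\le\frac{1/25+\tau}{1-\tau}\le\frac1{20}.
$$
Hence $|X'-Y|\le1+\kappa/20\le2$.

*Step 3: the case $|s|\ge1$.* Here $e_s(z_0)\le e^{-9/20}<2/3$. On $\mathcal E^c$, convexity gives
$$
e_s(Y)\le(1-\kappa)e_s(X')+2\kappa/3 .
$$
For $a>0$ and $0<\theta<1$ we have $a^{1-\theta}\le a/2+2^{1/\theta}$, as one sees by comparing $a$ with $2^{1/\theta}$. On $\mathcal E$, taking $\theta=1/|X'|$ gives
$$
e_s(Y)=e_s(X')^{1-\theta}e_s(0)^\theta\le\tfrac12e_s(X')+2^{|X'|}\le(1-\kappa)e_s(X')+2^{|X'|}.
$$
Therefore
$$
Ee_s(Y)\le(1-\kappa)(1+\varepsilon_0)+\frac{2\kappa}3+\tau\le1+\varepsilon_0-\frac\kappa3+\frac\kappa{100}\le1 .
$$

*Step 4: the case $|s|\le1$.* Lemma 4 gives $V\in\mathcal H(1)$ with $\|X'-V\|_2\le\kappa/25$. By (11),
$$
\|Y-(1-\kappa)V\|_2\le\kappa\Big(\frac1{25}+\frac1{20}+\frac1{25}\Big)=0.13\,\kappa .
$$
Step 3 allows $K=e^2$ in Lemma 5, and then $\sqrt{2K}<4$. Consequently
$$
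Ee^{\langle s,Y\rangle}\le e^{(1-\kappa)^2|s|^2/2}+0.52\,\kappa|s|^2\le e^{|s|^2/2}.
$$
The last step uses $e^{|s|^2/2}-e^{(1-\kappa)^2|s|^2/2}\ge(\kappa-\kappa^2/2)|s|^2\ge\frac{15}{16}\kappa|s|^2$. Thus $Y\in\mathcal H(1)$. ∎

## III. Application in Tail Bounds

Let $X_1,\dots,X_n$ be independent centered vectors in $\mathbb R^d$, where $X_i$ satisfies (2) with parameters $A_i$ and $\sigma_i>0$. Put $S_n=\sum_iX_i$. The Chernoff argument of [1] carries the product $\prod_iA_i$ into the tail bound. The decomposition avoids this product.

**Corollary 2.** *Let $v^2=\sum_i\sigma_i^2$ and $w^2=\sum_i\sigma_i^2\big(\sqrt{2\ln(A_id)}+9\big)^2$. For all $t>0$,*
$$
P\big(|S_n|>v\sqrt d+(v+w)t\big)\le3e^{-t^2/2}. \tag{12}
$$

*Proof.* By Section II-D, $X_i=Y_i+Z_i$, where $Y_i/\sigma_i\in\mathcal H(1)$ and $|Z_i|\le\sigma_i(\sqrt{2\ln(A_id)}+9)$. We take both parts to be functions of $X_i$. Both are centered.

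By independence, $W=\sum_iY_i/v$ belongs to $\mathcal H(1)$. For such a vector, [15] gives $P(|W|^2>d+2\sqrt{du}+2u)\le e^{-u}$ for all $u>0$. With $u=t^2/2$, this implies
$$
P\Big(\Big|\sum_iY_i\Big|>v(\sqrt d+t)\Big)\le e^{-t^2/2}.
$$
Hoeffding's inequality in Hilbert space [16, Thm. 3.5] states that independent centered vectors with $\sum_i\operatorname{ess\,sup}|Z_i|^2\le w^2$ satisfy $P(|\sum_iZ_i|\ge wt)\le2e^{-t^2/2}$. Adding the two bounds proves (12). ∎

**Remark 2.** Suppose $\sigma_i=1$ and $A_i=A\ge2$. Multiplying the inequalities (2) gives only $S_n/\sqrt n\in\mathcal H(A^n)$, which implies no tail bound below $n\sqrt{2\ln A}$. Removing the factors by enlarging the coefficients gives a leading term of order $\sqrt{nd\ln A}$. The threshold in (12) is
$$
\sqrt{nd}+O\big(t\sqrt{n\ln(Ad)}\big).
$$
Its leading term does not involve $A$ and is the same as for standard Gaussian summands.

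## IV. Selection of the Distance $r$

We now show that the distance cannot be chosen of smaller order.

*Example 1.* Let $X$ be a constant vector of length $\sqrt{2\ln A}$. Then $X\in\mathcal H(A)$. If $X-Z\in\mathcal H(1+\varepsilon)$, Lemma 1(i) forces
$$
|EZ|\ge\sqrt{2\ln A}-\sqrt{2\ln(1+\varepsilon)}. \tag{13}
$$
In particular $R_d(A,0)\ge\sqrt{2\ln A}$, and Lemma 4 is sharp for every $A$.

The second example has two components. The main one is sub-Gaussian with equality in $d$ directions, and a bounded shift can create very little room in all of them at once. The other is a rare spike in one coordinate, which needs more room than that.

*Example 2.* For all sufficiently large $d$, there is a bounded centered $X\in\mathcal H(1+d^{-1/50})$ in $\mathbb R^d$ such that
$$
|Z|\le\tfrac1{25}\sqrt{\ln d}\ \text{ a.s.}\quad\Longrightarrow\quad X-Z\notin\mathcal H(1+d^{-1/4}). \tag{14}
$$

*Proof.* Put $p=d^{-1/2}$, $q=1-p$, $L=\ln(q/p)$ and $\rho=\sqrt{2L(q-p)}$. Then $\rho^2\le\ln d$ and $\rho^2=\ln d+o(1)$.

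*Construction.* For a Bernoulli$(p)$ variable $\beta$, the Kearns–Saul inequality [17], [18] states that
$$
Ee^{t(\beta-p)}\le\exp\Big\{\frac{(q-p)t^2}{4L}\Big\}\qquad\text{for all } t\in\mathbb R .
$$
Hence the vector $\xi$ with independent coordinates $\xi_i=2L(\beta_i-p)/\rho$ belongs to $\mathcal H(1)$.

Let $u_1,\dots,u_d$ be the standard basis and $h=31\rho/20$. Let $W$ be uniform on the $2d$ points $\pm hu_i$. Since $\sum_is_i^{2j}\le|s|^{2j}$ for $j\ge1$,
$$
Ee^{\langle s,W\rangle}=\frac1d\sum_i\cosh(hs_i)\le1+\frac{\cosh(h|s|)-1}d .
$$
So $W\in\mathcal H(1+e^{h^2/2}/d)$.

Using an independent coin, let $X=W$ with probability $\eta=d^{-2/9}$, and $X=\xi$ otherwise. Then $X$ is bounded and centered. For large $d$ and all $s$,
$$
Ee_s(X)\le1+\frac{\eta\,e^{h^2/2}}d=1+(1+o(1))\,d^{\frac{161}{800}-\frac29}\le1+d^{-1/50}.
$$

*The obstruction.* Consider the mixture
$$
F(x)=\frac1d\sum_{i=1}^de^{\rho x_i-\rho^2/2}.
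$$
We have $\rho\xi_i-\rho^2/2=L(2\beta_i-1)$. So $\ell_i=e^{\rho\xi_i-\rho^2/2}$ equals $q/p$ with probability $p$, and $p/q$ with probability $q$. Thus $E\ell_i=1$ and $E\ell_i^2=q^2/p+p^2/q\le1/p$. It follows that
$$
EF(\xi)=1,\qquad E|\nabla F(\xi)|\le\frac\rho d\Big(\sum_iE\ell_i^2\Big)^{1/2}\le\rho\,d^{-1/4}.
$$

Let $|Z|\le r=\frac1{25}\sqrt{\ln d}$. When the coin selects $\xi$, convexity gives $F(X-Z)\ge F(\xi)-r|\nabla F(\xi)|$. With probability $\eta/2$, $X$ is one of the points $+hu_i$, and then
$$
F(X-Z)\ge\frac1d\,e^{\rho(h-r)-\rho^2/2}\ge(1+o(1))\,d^{1/100}.
$$
In the remaining case we use $F\ge0$. Altogether, for large $d$,
$$
EF(X-Z)\ge1-\eta-d^{-1/4}\ln d+\big(\tfrac12+o(1)\big)\eta\,d^{1/100}>1+d^{-1/4}, \tag{15}
$$
because $2/9<1/4$. Since $F$ is a mixture, (14) follows. ∎

*Proof of the lower bound in Theorem 1.* For $A\ge2$ and $\varepsilon\le1/2$, inequality (13) gives $R_d(A,\varepsilon)\ge0.3\sqrt{\ln A}$. Let $d_0\ge2$ be an integer such that Example 2 holds in every dimension at least $d_0$, and put $d'=\lfloor D\rfloor$.

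If $d'<d_0$, then $\ln(AD)$ is at most a universal multiple of $\ln A$, and we are done. Otherwise take Example 2 in dimension $d'$ and append $d-d'$ zero coordinates. The resulting vector lies in $\mathcal H(2)\subset\mathcal H(A)$, and $\varepsilon\le1/D\le(d')^{-1/4}$. Applying (14) to the first $d'$ coordinates gives $R_d(A,\varepsilon)\ge\frac1{25}\sqrt{\ln d'}$. The larger of the two lower bounds is at least $c\sqrt{\ln(AD)}$. ∎

**Remark 3.** The term $\ln(1/\delta)$ in Corollary 1 is also necessary. For small $\delta$, take $d=\lfloor1/\delta\rfloor$ in Example 2. A vector $Y$ as in Corollary 1 has $EF(Y)\le e^{\delta\rho^2/2}\le1+d^{-1/4}$. By (15), it cannot lie within $\frac1{25}\sqrt{\ln d}$ of $X$.

**Remark 4.** The coordinates in Example 2 are dependent. Suppose instead that they are independent, with $X_i\in\mathcal H(A_i)$ and each $A_i$ either equal to $1$ or at least $2$, as holds for the factors in (1). Apply Theorem 1 separately to each coordinate with $A_i\ge2$. This removes the whole factor $A=\prod_iA_i$ with $|Z|^2\le150\ln A$, whatever the dimension.

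## V. Conclusion

The factor $A$ in a new-type Hoeffding's inequality can be exchanged for a bounded perturbation, with no change in the exponential coefficient. For $A\ge2$, reducing it to $1+\varepsilon$ takes a worst-case displacement of order $\sigma\sqrt{\ln(A\min\{d,1/\varepsilon\})}$. The leading constant $\sqrt2$ is exact when $\ln A$ dominates $\ln(2d)$. We have not determined the best constant when $\ln d$ dominates, and the constants in Example 2 were not optimized.
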